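# OPTIMAL SCALE TRACKING FOR PRIVATE LAYER-WISE CLIPPING WITHOUT STABLE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Per-layer clipping makes differentially private training memory-efficient, but its error depends on clipping scales that must follow the gradients over time. The utility theorem for SCP-Clip bounds this error under a stable-feedback condition and relative to the equilibrium of its own controller. After tuning, its tracking term has order $\sqrt{(1+V_T)/T}$, where $V_T$ is the distance the equilibrium travels in $T$ steps. We propose RF-Clip, which has the same privacy cost and is driven by private feedback on the estimation risk. Given only a second-moment bound, its error is at most the same sampling, noise and clipping terms, evaluated at *any* reference sequence of scales, plus $O((1+V_T)/T)$. The reference may also vary the layer thresholds and entire preconditioning matrices. A lower bound shows that linear tracking error is optimal for mechanisms that fix their scales before seeing the current batch, among guarantees that are uniform in batch size and dimension.

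## 1 INTRODUCTION

Differential privacy (DP) limits what an algorithm reveals about any one training example (Dwork & Roth, 2014). DP-SGD enforces it by clipping per-example gradients and perturbing their sum (Abadi et al., 2016). Clipping each layer separately lets these operations run during backpropagation and saves memory (He et al., 2023). Each layer then needs its own clipping region, which must balance bias against noise as the gradients change.

SCP-Clip (Anonymous, 2026) clips in a preconditioned space and adjusts one scale per layer from private norm statistics. Its main result, Theorem 4.2 of that paper, bounds the average squared error of the private gradient while the scales follow a moving equilibrium.

However, that theorem assumes that the feedback is stable, and its constant can be exponentially large even when this holds (Section 5.2). It does not relate the equilibrium to the best scale, and it leaves the noise term at whatever scales the controller reaches. Its tracking term also decays only at a square-root rate.

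We address these points with RF-Clip (risk-feedback clipping), which enlarges a clipping region when the bias it would remove outweighs the noise it would add. We make three contributions:

1. We prove a utility bound with no stability condition. It holds simultaneously against all reference sequences of scales, thresholds and, optionally, preconditioning matrices.
2. We reduce the tracking error from $O(\sqrt{(1+V_T)/T})$ to $O((1+V_T)/T)$. The leading constants are unchanged, and the step size depends on neither $T$ nor $V_T$.
3. We prove a matching lower bound on the tracking rate. We also show that the error of SCP-Clip can exceed ours by a factor proportional to the number of layers.

## 2 PRELIMINARIES

**Definition 1 ($(\epsilon,\delta)$-DP)** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbb D)\in\mathbb O)\le e^\epsilon\Pr(\mathcal M(\mathbb D')\in\mathbb O)+\delta$ for every event $\mathbb O$ whenever $\mathbb D'$ arises from $\mathbb D$ by adding or removing one example.*

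**Gradient streams.** The model has $L$ layers of dimensions $d_l$. At step $t$, a batch supplies $B$ independent copies $g^{(i)}$ of a random gradient $g_t=[g_{1,t};\dots;g_{L,t}]$. We write $\mathbb E_t$ for expectation given the past and the law of $g_t$, and set $m_t=\mathbb E_tg_t$. This law may change arbitrarily between steps. When training on an objective $F$, it is determined by the current parameters, and $m_t=\nabla F(\theta_{t-1})$.

**Clipping geometries.** Let $\mathrm{Clip}(z,C)=z\min\{1,C/\|z\|\}$. A *geometry* gives each layer an invertible matrix $P_l$ and a threshold $C_l>0$. With $C^2=\sum_lC_l^2$ and noise multiplier $\sigma$, it defines the private gradient

$$\tilde g_l=\frac1BP_l^{-1}\Big(\sum_i\mathrm{Clip}(P_lg_l^{(i)},C_l)+\mathcal N(0,\sigma^2C^2I)\Big).$$

Each example is therefore multiplied by $\alpha_l=\min\{1,C_l/\|P_lg_l\|\}$, with $\alpha_l=1$ for a zero gradient. Multiplying all $P_l$ and $C_l$ by one constant changes nothing, so every geometry can be normalized to $C=1$. We write $\kappa=\sigma^2/B^2$.

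**The SCP-Clip bound.** SCP-Clip fixes the thresholds and uses $P_{l,t}=\rho_{l,t}D_{l,t}$, where the diagonal matrix $D_{l,t}$ comes from Adam's second moments. Let $h_{l,t}(u)$ be its mean feedback at $\log\rho_{l,t}=u$. *Stable feedback* means that $h_{l,t}$ has a root $u^\star_{l,t}$ and that, for some $\mu>0$ and all $u$,

$$(u-u^\star_{l,t})h_{l,t}(u)\le-\mu\min\{(u-u^\star_{l,t})^2,|u-u^\star_{l,t}|\}.$$

Suppose also that $\mathbb E_t\|g_{l,t}\|^2\le G_l^2$, and put $G^2=\sum_lG_l^2$. Anonymous (2026) proves that

$$\frac1T\sum_t\mathbb E\|\tilde g_t-m_t\|^2\le\frac{G^2}B+\frac{\kappa C^2}T\sum_{t,l}\mathbb E\|P_{l,t}^{-1}\|_F^2+\frac2T\sum_{t,l}\mathbb E\big[(1-\alpha^\star_{l,t})^2\|g_{l,t}\|^2\big]+c\Big(\frac{1+V_T}{\eta T}+\eta\Big).\tag{1}$$

Here $\alpha^\star$ is the coefficient at the root, $V_T=\sum_{t<T}\sum_l\mathbb E|u^\star_{l,t+1}-u^\star_{l,t}|$, and $\eta$ is the step size of the controller. The constant $c$ is proportional to $1/\mu$.

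## 3 RISK FEEDBACK FOR PER-LAYER CLIPPING

RF-Clip retains the preconditioned clipping, joint release and multiplicative updates of SCP-Clip. Section 3.1 describes the new feedback, and Section 3.2 uses it to update the preconditioners and thresholds.

### 3.1 MEASURING BIAS AND NOISE

**Preconditioner structure.** We use $P_{l,t}=\iota(H_{l,t})D_{l,t}$. The base $D_{l,t}$ is any invertible matrix computed from earlier releases. The learned factor $H=\mathrm{blkdiag}(H_1,\dots,H_k)$ has fixed block sizes and acts through

$$\iota(H)=\mathrm{blkdiag}(H_1\otimes I,\dots,H_k\otimes I)\in\mathbb R^{d_l\times d_l},$$

where the identity factors also have fixed sizes. A single $1\times1$ block gives the *scalar structure* $P=\rho D$ of SCP-Clip. Other choices give all diagonal factors or all invertible matrices.

Let $\mathcal S_l$ be the space of symmetric matrices with the block pattern of $H$, equipped with the Frobenius norm. Put $J=\max_l\dim\mathcal S_l$, so that $J=1$ for the scalar structure. For a symmetric $d_l\times d_l$ matrix $X$, define $\iota^*(X)\in\mathcal S_l$ by $\mathrm{tr}(\iota^*(X)Y)=\mathrm{tr}(X\iota(Y))$ for all $Y\in\mathcal S_l$. This map preserves traces and positive semidefiniteness. For the scalar structure it is the trace.

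**Parameters.** The inputs are an accuracy $a\in(0,1/8]$, a feedback share $\gamma\in(0,1/2]$, a step size $\eta>0$, and public bounds $\Gamma_l>0$. Set

$$\vartheta=\frac1{1+\sqrt{a/B}},\quad A=\max\Big\{1,\frac{\vartheta^2}{(1-\gamma)^2}\Big\},\quad\beta=\frac{1-a/3}{A(1-a)^4},\quad R_l=\Gamma_l\sqrt{\frac B{a\gamma}},\quad s_l=\frac1{R_l}\sqrt{\frac\gamma{2L}}.$$

**Bias feedback.** For a layer gradient $g$ with clipping coefficient $\alpha$, define its truncated excess

$$e=\big(\min\{\|g\|,R_l\}-\alpha\|g\|\big)_+.\tag{2}$$

If $e>0$, let

$$q=\alpha\|g\|+ae,\qquad U=\iota^*(uu^\top),\qquad u=Pg/\|Pg\|.\tag{3}$$

Otherwise let $q=0$ and $U=0$. The number $e$ measures what clipping removed, and $qU$ measures how enlarging the region would restore it. In all cases,

$$0\le e,q\le\min\{\|g\|,R_l\},\qquad\|U\|_F\le\mathrm{tr}\,U\le1.\tag{4}$$

For the scalar structure, computing the feedback requires only the norms $\|g\|$ and $\|Dg\|$.

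**Noise feedback.** The noise cost is known without querying the data. Put

$$M=\kappa\,\iota^*(P^{-\top}P^{-1}),\qquad N=\mathrm{tr}\,M=\kappa\|P^{-1}\|_F^2,\qquad\bar M=M\min\{1,2\Gamma_l^2/N\}.\tag{5}$$

If $N>2\Gamma_l^2$, the noise would overwhelm the gradient. The layer then outputs zero while its region contracts.

### 3.2 UPDATING PRECONDITIONERS AND THRESHOLDS

Algorithm 1 moves each preconditioner along the difference between the two kinds of feedback. The thresholds share one sensitivity budget, so they grow with the bias feedback and are then renormalized. The output is shrunk by $\vartheta$, as in the minimax mean estimator of Hodges & Lehmann (1950). For small $\gamma$, the variance saved by shrinking pays for the budget spent on feedback.

**Algorithm 1** RF-Clip

Initialize $H_{l,1}=I$ and $C_{l,1}=L^{-1/2}$. For $t=1,\dots,T$:

1. Sample a batch. For $l=L,\dots,1$, form $P=P_{l,t}$ and compute (5).
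   - If $N>2\Gamma_l^2$, skip the layer: set $\tilde g_l=0$, $\hat e_l=0$ and $\hat Q_l=0$.
   - Otherwise release the following vector in $\mathbb R^{d_l}\times\mathbb R\times\mathcal S_l$:
   $$[\tilde z_l;\,s_l\hat e_l;\,s_l\hat Q_l]=\frac1B\Big(\sum_i\big[\sqrt{1-\gamma}\,\mathrm{Clip}(Pg_l^{(i)},C_{l,t});\ s_le_i;\ s_lq_iU_i\big]+\mathcal N(0,\sigma^2I)\Big).$$
   Then set $\tilde g_l=\vartheta P^{-1}\tilde z_l/\sqrt{1-\gamma}$.
2. Pass $\tilde g_t=[\tilde g_1;\dots;\tilde g_L]$ to the optimizer.
3. For each layer, set
$$Y_l=\frac\eta{\Gamma_l^2}\big(\beta\hat e_l\hat Q_l-\bar M_l\big),\qquad y_l=\frac\eta{\Gamma_l^2}\beta\hat e_l\,\mathrm{tr}\,\hat Q_l,\qquad H_{l,t+1}=\exp(-Y_l/2)H_{l,t}.$$
4. Set $C_{l,t+1}^{-2}=C_{l,t}^{-2}\exp(-y_l)+s/\Gamma_l^2$, using the least $s\ge0$ for which $\sum_lC_{l,t+1}^2\le1$.

## 4 ANALYSIS

### 4.1 PRIVACY ANALYSIS

**Theorem 4.1 (Privacy of RF-Clip)** *Each step of Algorithm 1 satisfies the privacy bound of a DP-SGD step with the same sampling rule and noise multiplier.*

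**Proof.** Earlier releases determine the current geometry and the skipped layers. By (4), the squared norm of one example's contribution across all layers is at most

$$\sum_l\big((1-\gamma)C_{l,t}^2+2s_l^2R_l^2\big)\le(1-\gamma)+\gamma=1.$$

Up to the public factor $1/B$, the step releases a sum of vectors in the unit ball plus $\mathcal N(0,\sigma^2I)$. This is the mechanism analyzed by DP-SGD accountants, whose bounds do not depend on the dimension (Abadi et al., 2016; Mironov et al., 2019). All other operations are post-processing. □

### 4.2 UTILITY ANALYSIS

**Condition (second moments).** There are constants $0<G_l\le\Gamma_l$ with $\mathbb E_t\|g_{l,t}\|^2\le G_l^2$. We write $\varrho=\max_l\Gamma_l^2/G_l^2$.

A *reference sequence* consists of geometries $P^\star_{l,t}=\iota(H^\star_{l,t})D_{l,t}$ and $C^\star_{l,t}$, normalized so that $\sum_l(C^\star_{l,t})^2=1$. It may depend on the past and on the current gradient law, and the algorithm does not know it. With $\alpha^\star$ denoting its clipping coefficients, its noise and clipping errors are

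$$N^\star_{l,t}=\kappa\|(P^\star_{l,t})^{-1}\|_F^2,\qquad\mathcal B^\star_{l,t}=\mathbb E_t\Big(\frac1B\sum_i(1-\alpha_{l,t}^{\star(i)})\|g_l^{(i)}\|\Big)^2.$$

By Jensen's inequality, $\mathcal B^\star_{l,t}\le\mathbb E_t[(1-\alpha^\star_{l,t})^2\|g_{l,t}\|^2]$, which is the quantity in (1). When clipping is rare, $\mathcal B^\star_{l,t}$ is smaller by a factor approaching $B$.

Let $\mathrm{dist}(H,H')$ be the sum of the absolute logarithms of the eigenvalues of $(H^\top H)^{-1}H'^\top H'$. For positive scalars it equals $2|\log H-\log H'|$. The path length of the reference is

$$\mathcal V_T=\sum_l\Gamma_l^2\sum_{t=0}^{T-1}\mathbb E\big[\mathrm{dist}(H^\star_{l,t},H^\star_{l,t+1})+\mathrm{dist}(C^\star_{l,t},C^\star_{l,t+1})\big],$$

where $H^\star_{l,0}=I$ and $C^\star_{l,0}=L^{-1/2}$ account for initialization.

**Theorem 4.2 (Utility without stable feedback)** *Under the second-moment condition, for every $T\ge1$, every $\eta>0$ and every reference sequence, Algorithm 1 satisfies*

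$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\|\tilde g_t-m_t\|^2\le{}&A\Big(\frac{G^2}B+\frac1T\sum_{t,l}\mathbb EN^\star_{l,t}\Big)+\underbrace{\frac{(1-a)^{-5}}T\sum_{t,l}\mathbb E\mathcal B^\star_{l,t}}_{\text{reference clipping error}}\\&+\underbrace{\frac{3A\,\mathcal V_T}{a\eta T}+c'(\eta-\eta_0)_+}_{\text{tracking error}}.\end{aligned}\tag{6}$$

*The constants $\eta_0>0$ and $c'$ are given in (15) and (17). They do not depend on $T$, $\eta$, the reference or the base preconditioners. In particular:*

*(i) If $a=1/8$ and $\gamma=1-\vartheta$, then $A=1$, $(1-a)^{-5}<2$, and $1/\eta_0=O(J\varrho B^{3/2}(1+\sigma^2L)^2)$.*

*(ii) If $a$ and $\gamma$ are fixed constants, then $A\le(1-\gamma)^{-2}$ and $1/\eta_0=O\big((1+\sigma^2L)(1+J\varrho\sigma^2L/B)\big)$.*

The proof is in Appendix A.

**Comparison with (1).** Take setting (i), the scalar structure and a fixed $\eta\le\eta_0$. If the roots $u^\star_{l,t}$ exist, they form one admissible reference, with $\mathcal V_T=O(1+V_T)$. Bound (6) then has leading constants at most $1,1,2$, as in (1), and tracking error $O((1+V_T)/T)$. The same run also satisfies (6) for every other reference, and the noise term is evaluated at that reference. Each bound refers to the gradients along its own algorithm's trajectory.

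Appendix A shows further that the tracking term can be deleted when $\eta\le\eta_0$ and $\mathcal V_T/T\le a\gamma\eta G^2/(7B)$. Sufficiently slow drift therefore costs nothing, even if it continues forever.

**Choice of parameters.** Setting (ii) makes all three leading constants arbitrarily close to one. For the scalar structure, its tracking constant is bounded uniformly in the batch size and the layer dimensions.

Unlike SCP-Clip, Algorithm 1 takes upper bounds $\Gamma_l$ as input, but overestimating them affects only the tracking error. If none are known, take $\Gamma_l=\log T$ and $\eta=(\log T)^{-3}$. For fixed $G_l$ and all large $T$, we then have $G_l\le\Gamma_l$ and $\eta\le\eta_0$, and the tracking error is $O((1+V_T)\log^5T/T)$.

**Why stability is unnecessary.** The proof measures the distance to the reference with a log-determinant potential. To first order, the expected decrease of this potential is at least our excess risk over the reference, for every gradient law. The second-order cost is at most a small multiple of our own risk bound. It can therefore be absorbed, which removes the $O(\eta)$ term responsible for the square-root rate in (1).

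## 5 LOWER BOUNDS

### 5.1 OPTIMALITY OF THE TRACKING RATE

Call a single-layer mechanism *lagged* if it outputs $\vartheta_tB^{-1}\sum_i\alpha^{(i)}g^{(i)}+\zeta_t$, where $\vartheta_t\ge0$ and the geometry $(P_t,C_t)$ depend only on earlier steps. Given the past and the batch, the noise must be centered and satisfy $\mathbb E\|\zeta_t\|^2\ge\vartheta_t^2\kappa C_t^2\|P_t^{-1}\|_F^2$. This class contains RF-Clip, SCP-Clip and the quantile method of Andrew et al. (2021).

**Theorem 5.1 (Linear tracking error is necessary)** *For all integers $T\ge j\ge50$, there is a gradient stream with $L=G=\Gamma=\sigma=1$, $B=50j$, $d=2500j$ and $D_t=I$, together with a scalar reference, such that $\mathcal B^\star_t=0$, $\mathcal V_T/T\le12/j$, and every lagged mechanism satisfies*

$$\frac1T\sum_t\mathbb E\|\tilde g_t-m_t\|^2\ge4\Big(\frac{G^2}B+\frac1T\sum_t\mathbb EN^\star_t\Big)+\frac1{4j}.$$

The last term is at least $\mathcal V_T/(48T)$. On these instances, Theorem 4.2(ii) with $\eta=\eta_0$ has $A\le4$ and tracking error $O(\mathcal V_T/T)$, uniformly in $j$. Its order in $\mathcal V_T/T$ is thus optimal among bounds that are uniform in $B$ and $d$.

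### 5.2 COMPARISON WITH SCP-CLIP

**Proposition 5.2 (Limits of the SCP-Clip controller)**

*(i) Let $K$ be the slack dimension of SCP-Clip and $\tau_l^2=\sigma^2C^2K/(B^2C_l^2)$. If $C_l<1$, stable feedback requires $\mu\le\exp(-(1-C_l)^2/(2\tau_l^2))$.*

*(ii) Let $\sigma=1$ and $B=d_l=L\ge2$. For any fixed thresholds, there is a linear loss on which SCP-Clip has mean squared error at least $1/2$ at every step. On this loss, scalar RF-Clip in setting (i), with $D_{l,t}=I$, $\Gamma_l=1$ and fixed $\eta\le\eta_0$, has average error at most $3/L+o(1)$ as $T\to\infty$.*

By part (i), the constant in (1) is exponential in $B^2/(\sigma^2KL)$ for uniform thresholds $C_l\le1/2$. This range includes the GLUE configurations of Anonymous (2026). Part (ii) shows that SCP-Clip itself cannot satisfy (6), so a change of algorithm is necessary. Appendix B proves both results of this section.

## 6 RELATED WORK

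**Threshold selection.** Amin et al. (2019) and Huang et al. (2021) balance bias and noise for a single dataset by choosing a norm quantile. Joseph & Kulesza (2026) also use the alignment of the clipped vectors. During training, thresholds have been adapted through quantiles (Andrew et al., 2021; He et al., 2023), hypergradients (Galli et al., 2024), error estimates from histograms (Wei et al., 2025) and norm slacks (Zou et al., 2026). Shulgin & Richtárik (2024) analyze quantile clipping with exact quantiles. Our guarantee includes the cost of private feedback and compares with arbitrary moving thresholds.

**Geometry-aware clipping.** Pichapati et al. (2019), Aumüller et al. (2023), Gilani et al. (2025) and Xu et al. (2026) derive the clipping geometry from second-moment estimates. Gaucher et al. (2026) show that an unknown covariance forces a dimension-dependent cost in private mean estimation. We compare with the noise and clipping residuals of each geometry on the actual gradient law. To our knowledge, no earlier guarantee does so for changing geometries.

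**Tracking methods.** Path-length bounds go back to Herbster & Warmuth (2001) and Zinkevich (2003). The former also absorb second-order terms into the learner's loss. Charging the movement of the target to a Lipschitz potential follows the proof of (1). Our potential is the log-determinant $\alpha$-divergence (Chebbi & Moakher, 2012), and the exponential update of a matrix factor appears in Glasmachers et al. (2010). The new ingredient is inequality (12), which links this potential to clipping error through feedback of bounded sensitivity.

## 7 CONCLUSION

RF-Clip competes with every sequence of per-layer clipping geometries of a chosen structure, at the privacy cost of DP-SGD. It needs no stability condition, and its tracking error is linear in the path length. Our results concern gradient estimation error, and we have not measured model accuracy. The optimal dependence on $\sigma$, $L$ and $J$ remains open, as does the dependence on $B$ in setting (i).

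## A PROOF OF THE UTILITY BOUND

We may assume that the right side of (6) is finite. Steps 1–4 concern one layer at one step, and we omit these indices where possible. Write

$$n=\mathrm{tr}\,\bar M=\min\{N,2\Gamma_l^2\},\qquad\bar e=\frac1B\sum_ie_i,\qquad\bar Q=\frac1B\sum_iq_iU_i,\qquad\bar q=\mathrm{tr}\,\bar Q.$$

For a skipped layer, set all $e_i$ and $q_i$ to zero. The parameter ranges give $1\le A\le4$ and $\beta^2\le(8/7)^8<3$.

**1. Estimation error at the current geometry.** Suppose the layer is not skipped, and let $b=\mathbb E_t[\alpha g]$. Then

$$\mathbb E_t\|\tilde g_l-m_l\|^2=\|m_l-\vartheta b\|^2+\frac{\vartheta^2}B\big(\mathbb E_t\|\alpha g\|^2-\|b\|^2\big)+\frac{\vartheta^2N}{1-\gamma}.$$

We use the inequality $(x+y)^2\le x^2/(1-a)+y^2/a$ twice. First, since $(1-\vartheta)^2/a=\vartheta^2/B$,

$$\|m_l-\vartheta b\|^2\le\frac{\|m_l-b\|^2}{1-a}+\frac{\vartheta^2}B\|b\|^2,$$

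so the terms in $\|b\|^2$ cancel. Second, $(1-\alpha)\|g\|\le e+(\|g\|-R_l)_+\le e+\|g\|^2/(4R_l)$, which gives

$$\|m_l-b\|^2\le\Big(\mathbb E_t\bar e+\frac{G_l^2}{4R_l}\Big)^2\le\frac{\mathbb E_t\bar e^2}{1-a}+\frac{\gamma G_l^2}{16B}.$$

Using $\vartheta^2\le A(1-\gamma)^2$ and $1-a\ge7/8$, we obtain

$$\mathbb E_t\|\tilde g_l-m_l\|^2\le A(1-\gamma)n+\frac{\mathbb E_t\bar e^2}{(1-a)^2}+\Big(A(1-\gamma)+\frac\gamma{14}\Big)\frac{G_l^2}B.\tag{7}$$

This also holds for a skipped layer, whose error is $\|m_l\|^2\le\Gamma_l^2\le A(1-\gamma)n$.

**2. A log-determinant potential.** Let $p=a/3$. For $W\succ0$ and $z>0$, define

$$\Psi(W)=\frac{\log\det((1-p)I+pW)-p\log\det W}{p(1-p)},\qquad\varphi(z)=\frac{z-1}{1+p(z-1)}.$$

We have $\Psi(I)=0$, and $\Psi\ge0$ because $1-p+pz\ge z^p$. Also $\varphi(z)\le z-1$ and $|\varphi(z)|\le3/a$. We apply $\varphi$ to matrices through their eigenvalues.

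For symmetric $Y$, put $W_s=\exp(-sY/2)W\exp(-sY/2)$ and $f(s)=\Psi(W_s)$. Up to an additive constant,

$$p(1-p)f(s)=\log\det\big((1-p)\exp(sY)+pW\big)-(1-p)s\,\mathrm{tr}\,Y.$$

Let $E_s=(1-p)((1-p)I+pW_s)^{-1}$, so that $0\prec E_s\prec I$. Differentiation gives

$$f'(s)=\frac{\mathrm{tr}(YE_s)-(1-p)\mathrm{tr}\,Y}{p(1-p)}=-\mathrm{tr}(Y\varphi(W_s)),$$

$$f''(s)=\frac{\mathrm{tr}(Y^2E_s)-\mathrm{tr}(YE_sYE_s)}{p(1-p)}\le\frac4a\|Y\|_F^2.$$

Writing $\|\cdot\|_1$ for the nuclear norm, we conclude that

$$\Psi(W_1)-\Psi(W)\le-\mathrm{tr}(Y\varphi(W))+\frac2a\|Y\|_F^2,\qquad|\Psi(W_1)-\Psi(W)|\le\frac3a\|Y\|_1.\tag{8}$$

We apply the potential to

$$W=HSH^\top,\qquad S=(H^{\star\top}H^\star)^{-1},\qquad w=(C_l^\star/C_l)^2.$$

Suppose $H^\star$ is replaced by $H^{\star\prime}$, so that $S$ becomes $S^{1/2}\exp(X)S^{1/2}$ with $X$ symmetric and $\|X\|_1=\mathrm{dist}(H^\star,H^{\star\prime})$. Put $Z=HS^{1/2}$. The old matrix $W$ has the spectrum of $Z^\top Z$, and the new matrix $W'$ has the spectrum of $\exp(X/2)Z^\top Z\exp(X/2)$. Since $\Psi$ depends only on the spectrum, (8) gives

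$$\Psi(W')\le\Psi(W)+\frac3a\,\mathrm{dist}(H^\star,H^{\star\prime}).\tag{9}$$

The same bound holds for $\Psi(w)$ when $C_l^\star$ changes.

**3. Comparing noise and clipping with the reference.** From $P^\star=\iota(H^\star H^{-1})P$ we get $N^\star=\mathrm{tr}(MW)$. Since $\varphi(W)\preceq W-I$ and $0\preceq\bar M\preceq M$,

$$\mathrm{tr}(\bar M\varphi(W))\le N^\star-n.\tag{10}$$

For an example, define

$$r=(1-\alpha^\star)\|g\|,\qquad\chi=\mathrm{tr}(U\varphi(W))+\varphi(w).\tag{11}$$

We claim that

$$(1-p)\,q\chi\ge2\big((1-a)e-r\big).\tag{12}$$

If $e=0$, then $q=0$ and the claim is immediate. Assume $e>0$. Then $\alpha=C_l/\|Pg\|<1$ and $\mathrm{tr}\,U=1$. Put

$$\ell=\alpha\|g\|,\qquad\tau=1/\mathrm{tr}(UW^{-1}),\qquad z=\sqrt{\tau w}.$$

Since $\|P^\star g\|^2=\|Pg\|^2/\tau$, we have $\alpha^\star\le z\alpha$. Together with $\|g\|\ge\ell+e$, this gives

$$r\ge\big(e-\ell(z-1)\big)_+.$$

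The function $x\mapsto\varphi(1/x)=\big[((1-p)x+p)^{-1}-1\big]/(1-p)$ is convex. Jensen's inequality in an eigenbasis of $W$ therefore gives $\mathrm{tr}(U\varphi(W))\ge\varphi(\tau)$. With $x=\tau+w\ge2z$,

$$\varphi(\tau)+\varphi(w)=\frac{(1-2p)x-2(1-p)+2pz^2}{p(1-p)x+(1-p)^2+p^2z^2}.$$

For fixed $z$, this is a ratio of affine functions with positive denominator, so it is monotone in $x$. Its value at $x=2z$ is $2\varphi(z)$, and its limit at infinity is $(1-2p)/(p(1-p))\ge2/a$. Hence $\chi\ge2\min\{\varphi(z),1/a\}$. Recall that $q=\ell+ae$, and put $\delta_z=z-1$. There are three cases.

- If the minimum is $1/a$, then $q\chi/2\ge e\ge e-r$.
- If the minimum is $\varphi(z)$ and $\delta_z\ge0$, then
$$\frac{q\chi}2\ge\frac{\ell\delta_z+p\delta_z\,e}{1+p\delta_z}\ge\min\{\ell\delta_z,e\}\ge e-r.$$
- If $-1<\delta_z<0$, then $\varphi(z)\ge\delta_z/(1-p)$ and $\ell|\delta_z|\le r-e$, so
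$$\frac{(1-p)q\chi}2\ge-\ell|\delta_z|-ae\ge(1-a)e-r.$$

In the first two cases, (12) follows from $(1-p)(e-r)\ge(1-a)e-r$. This proves the claim.

Average (12) over the batch, and let $\bar r$ be the average of the $r_i$. Multiplying by $\beta\bar e/(1-p)$ and using $2\bar e\bar r\le(1-a)\bar e^2+\bar r^2/(1-a)$ yields

$$\beta\bar e\big(\mathrm{tr}(\bar Q\varphi(W))+\bar q\,\varphi(w)\big)\ge\frac{\bar e^2}{A(1-a)^3}-\frac{\bar r^2}{A(1-a)^5}.\tag{13}$$

By definition, $\mathbb E_t\bar r^2=\mathcal B^\star$. For a skipped layer, (13) holds trivially.

**4. Second moment of the feedback.** For a layer that is not skipped, $\hat e$ and $\hat Q$ equal $\bar e$ and $\bar Q$ plus independent centered Gaussian noise. The variance per coordinate is

$$\nu^2=\frac\kappa{s_l^2}=\omega\Gamma_l^2,\qquad\omega=\frac{2\sigma^2L}{a\gamma^2B}.$$

Given the batch, $\hat e\hat Q$ therefore has mean $\bar e\bar Q$. Both $\|\hat Q\|_F^2$ and $(\mathrm{tr}\,\hat Q)^2$ have conditional mean at most $\bar q^2+J\nu^2$. Since $\|\bar M\|_F\le n$ and $3\beta^2\le9$,

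$$\frac{\Gamma_l^4}{\eta^2}\,\mathbb E_t\big[\|Y\|_F^2+y^2\big]\le2n^2+9\,\mathbb E_t\big[(\bar e^2+\nu^2)(\bar q^2+J\nu^2)\big].$$

This inequality also holds for a skipped layer.

Let $\bar v$ be the batch average of $\min\{\|g^{(i)}\|,R_l\}$, and let $\Delta=|\bar v-\mathbb E_t\bar v|$. By (4), $\bar e,\bar q\le\bar v\le G_l+\Delta$. Also $\mathbb E_t\bar v^2\le2G_l^2$. Separating the cases $\Delta\le G_l$ and $\Delta>G_l$ gives

$$\bar e^2\bar q^2\le4G_l^2\bar e^2+16\Delta^4.$$

The fourth-moment formula for a sum of independent centered variables gives

$$\mathbb E_t\Delta^4\le\frac{R_l^2G_l^2}{B^3}+\frac{3G_l^4}{B^2}\le\frac{2\Gamma_l^2G_l^2}{a\gamma B^2}.$$

Set $\Lambda=32/(a\gamma B^2)+2\omega+J\varrho\omega^2$. Combining these estimates with $n\le2\Gamma_l^2$ gives

$$\Gamma_l^2\,\mathbb E_t\big[\|Y\|_F^2+y^2\big]\le\eta^2\,\Xi,\qquad\Xi=4n+9(4+J\omega)\mathbb E_t\bar e^2+9\Lambda G_l^2.\tag{14}$$

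Define

$$\frac1{\eta_0}=\max\Big\{\frac8{a\gamma},\ \frac{72(4+J\omega)}{a^2},\ \frac{36B\Lambda}{a\gamma}\Big\}.\tag{15}$$

Comparing the three terms in turn and using $A\le4$, we find

$$\frac{2\eta_0}a\,\Xi\le\gamma n+\frac{a\,\mathbb E_t\bar e^2}{A(1-a)^3}+\frac{\gamma G_l^2}{2B}.\tag{16}$$

Moreover, $(2/a)\sum_l\Xi_l\le c'/A$, where

$$c'=\frac{2A}a\sum_l\big(8\Gamma_l^2+9(8+2J\omega+\Lambda)G_l^2\big).\tag{17}$$

**5. Renormalizing the thresholds.** The total potential is

$$\Phi=\sum_l\Gamma_l^2\big(\Psi(W_l)+\Psi(w_l)\big).$$

Let $c_l(s)$ be the squared threshold in line 4 of Algorithm 1, as a function of $s$. Then $(\log c_l)'=-c_l/\Gamma_l^2$. Until the selected value of $s$ is reached, we have $\sum_lc_l(s)>1$, and so

$$\frac d{ds}\sum_l\Gamma_l^2\,\Psi\Big(\frac{C_l^{\star2}}{c_l}\Big)=\sum_lc_l\,\varphi\Big(\frac{C_l^{\star2}}{c_l}\Big)\le\sum_l\big(C_l^{\star2}-c_l\big)\le0.$$

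Thus renormalization does not increase $\Phi$.

**6. Summing over time.** Let $\Phi_t$ be the potential at the start of step $t$. Let $\Phi_t^+$ be its value after the update, with the reference held fixed. Before renormalization, the update sends $W$ to $\exp(-Y/2)W\exp(-Y/2)$ and $w$ to $\exp(-y)w$. By (8), (10), (13), (14) and Step 5,

$$\mathbb E_t\Phi_t^+-\Phi_t\le-\eta\sum_l\Big[n_l-N_l^\star+\frac{\mathbb E_t\bar e_l^2}{A(1-a)^3}-\frac{\mathcal B_l^\star}{A(1-a)^5}-\frac{2\eta}a\Xi_l\Big].$$

In the last term, use $\eta\le\eta_0+(\eta-\eta_0)_+$ together with (16) and (17). Multiplying by $A/\eta$ and rearranging gives

$$\sum_l\Big[A(1-\gamma)n_l+\frac{\mathbb E_t\bar e_l^2}{(1-a)^2}\Big]\le\sum_l\Big[AN_l^\star+\frac{\mathcal B_l^\star}{(1-a)^5}\Big]+\frac{A\gamma G^2}{2B}+\frac A\eta\big(\Phi_t-\mathbb E_t\Phi_t^+\big)+c'(\eta-\eta_0)_+.\tag{18}$$

The initial state has zero potential relative to the reference at time $0$. Inequality (9) holds pathwise, so it applies even when the next reference depends on the current release. By induction all the potentials are integrable, and since $\Phi_T^+\ge0$,

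$$\sum_{t=1}^T\mathbb E\big[\Phi_t-\Phi_t^+\big]\le\mathbb E\Phi_1+\sum_{t=1}^{T-1}\mathbb E\big[\Phi_{t+1}-\Phi_t^+\big]\le\frac3a\mathcal V_T.$$

Sum (7) over the layers, substitute (18), and average over $t$. The coefficient of $G^2/B$ is

$$A(1-\gamma)+\frac\gamma{14}+\frac{A\gamma}2\le A-\frac{3A\gamma}7.$$

This proves (6) with $3A\gamma G^2/(7B)$ to spare. The spare term cancels $3A\mathcal V_T/(a\eta T)$ when $\mathcal V_T/T\le a\gamma\eta G^2/(7B)$.

In setting (i), $A=1$ and $(8/7)^5<2$. Also $\frac12\sqrt{a/B}\le\gamma\le\frac12$, so $\omega\le8\sigma^2L/a^2$. In setting (ii), $\omega=O(\sigma^2L/B)$. Substituting into (15) gives the stated orders of $1/\eta_0$. □

**7. Poisson sampling.** Bound (6) also holds under Poisson sampling with expected batch size $B$, if we take $\vartheta=B/(B+a)$ and $A=\max\{1,\vartheta/(1-\gamma)^2\}$. In Step 1, the sampling variance is at most $\vartheta^2G_l^2/B$, and shrinkage contributes at most $(1-\vartheta)^2G_l^2/a$. These sum to $\vartheta G_l^2/B$, so (7) still holds. The moment bounds in Step 4 follow from the independence of the inclusion indicators, and the other steps do not use the sampling rule. Here $A=1$ whenever $\gamma\le1-\sqrt\vartheta$.

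## B PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 5.1.** Put $\pi=1/j$, so that $\kappa d=\pi$. Independently at each step, draw a uniform unit vector $v_t$ and an independent amplitude $x_t$. The amplitude equals $1$ with probability $\pi$ and $\exp(-2)$ otherwise. Every gradient at step $t$ equals $m_t=x_tv_t$.

The reference $P_t^\star=I/x_t$, $C_t^\star=1$ clips nothing, and $\mathbb EN_t^\star\le\pi(\pi+\exp(-4))$. Therefore

$$4\Big(\frac1B+\mathbb EN_t^\star\Big)\le4\pi\Big(\frac1{50}+\frac1{50}+\exp(-4)\Big)\le\frac\pi4.$$

Initialization contributes at most $4$ to the path length. Each change of amplitude contributes $4$ and has probability at most $2\pi$. Hence $\mathcal V_T\le4+8\pi T\le12\pi T$.

Now fix a lagged mechanism and condition on the earlier steps. Put $r^2=\vartheta_t^2C_t^2\|P_t^{-1}\|_F^2/d$. The noise contributes at least $\pi r^2$ to the error. Since $1=\langle P_tv_t,P_t^{-\top}v_t\rangle$, the noiseless output has norm at most

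$$\frac{\vartheta_tC_t}{\|P_tv_t\|}\le\vartheta_tC_t\|P_t^{-\top}v_t\|.$$

The right side has mean at most $r$ over $v_t$. By Jensen's inequality, the event $x_t=1$ contributes at least $\pi(1-r)_+^2$ to the squared bias. The error is thus at least $\pi(r^2+(1-r)_+^2)\ge\pi/2$ at every step, which proves the theorem. □

**Proof of Proposition 5.2.** (i) The feedback of SCP-Clip is

$$\hat s_{l,1}-\Pi_{[0,1]}\big((1+\hat s_{l,K}/C_l)/2\big).$$

Each $\hat s_{l,k}$ is a batch average of normalized slacks in $[0,1]$ plus $\mathcal N(0,\tau_l^2)$ noise (Anonymous, 2026, equations 11–12). As $u\to-\infty$, all these slacks tend to $1$. The projected term equals $1$ whenever $\hat s_{l,K}\ge C_l$. By dominated convergence,

$$\lim_{u\to-\infty}h_{l,t}(u)\le\Pr\big(1+\mathcal N(0,\tau_l^2)<C_l\big)\le\exp\big(-(1-C_l)^2/(2\tau_l^2)\big).$$

Stable feedback requires $h_{l,t}(u)\ge\mu$ for all $u\le u^\star_{l,t}-1$, which gives the claim.

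(ii) Some layer, say the first, has $C_1^2\le C^2/L$. Take the linear loss whose gradient is $g=L^{-1/2}(1,\dots,1)$ in that layer and zero elsewhere. For diagonal $P$, the Cauchy–Schwarz inequality gives $\sqrt L=\sum_k|g_k|\le\|Pg\|\,\|P^{-1}\|_F$. Since $\alpha\|Pg\|\le C_1$ and $\kappa=L^{-2}$, the noise of SCP-Clip satisfies

$$\kappa C^2\|P^{-1}\|_F^2\ge\kappa L^2\alpha^2=\alpha^2.$$

Its error is therefore at least $(1-\alpha)^2+\alpha^2\ge1/2$, whatever its scales and Adam moments are.

For RF-Clip, apply Theorem 4.2(i) with $G_1=1$ and $G_l^2=1/L$ for $l>1$, so that $G^2/B\le2/L$. Use a constant reference with $P_1^\star=C_1^\star I$ and $P_l^\star=\rho I$ for $l>1$. It clips nothing and has bounded path length. Its total noise is $1/(LC_1^{\star2})+(L-1)/(L\rho^2)$. Let $T\to\infty$, and then let $C_1^\star\to1$ and $\rho\to\infty$. The limit superior of the average error is at most $3/L$. □
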